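# The worst-case value of timing information for an additive decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the event-triggered scheme of Khojasteh, Tallapragada, Cortés and Franceschetti, the controller decodes a packet by adding to its estimate an amount fixed by a sign and a clock tick. We ask how much timing information this *additive decoder* can use when the sensor is free to choose its transmissions. We consider an undisturbed scalar plant with growth rate $A$, a prescribed convergence rate $\sigma$, and one-bit packets sent on a uniform clock whose period $\delta$ exceeds the delay bound $\gamma$. Rates are worst-case over initial conditions and delays.

The answer depends on $\beta=e^{(A+\sigma)\delta}$. For $\beta<1+\sqrt2$, outside a set of Hausdorff dimension zero, the least rate equals the counting bound that holds for all decoders. On a dense set of algebraic $\beta$ it is strictly larger. For $1+\sqrt2\le\beta\le3$, some initial condition requires a packet at all but finitely many ticks. Consequently, for $\gamma<\ln3/(A+\sigma)$, tuning the clock brings the additive decoder arbitrarily close to the best one-bit scheme with one packet in flight if and only if $\gamma<\ln(1+\sqrt2)/(A+\sigma)$. At this delay its rate jumps by a factor of about $2.3$.

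## I. Introduction

A controller that stabilizes an unstable plant must receive information at least as fast as the plant creates it [2], [3]. In an event-triggered loop, part of this information travels in the transmission times [4], and an unknown delay erodes that part. Khojasteh, Tallapragada, Cortés and Franceschetti [1] studied this balance for a threshold triggering rule and found a phase transition in their rate bounds. Later work treats disturbances [5] and random delays [6].

The controller in [1] is very simple. It reads a sign and a quantized time from each packet, adds the corresponding amount to its estimate, and forgets the packet. The optimal schemes of Pearson, Hespanha and Liberzon [7] instead decode long blocks of symbols with a codebook. Their simple event-based scheme is shown to be optimal up to a constant factor. This raises a question about the controller of [1]: *does a decoder that only adds lose any timing information?*

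For this decoder, a successful transmission sequence is an expansion of the initial error in base $\beta$ with digits $-1,0,1$, and each nonzero digit costs one packet. Sparse expansions are well understood in base two [8] and in several Pisot bases [9]. For general bases, Dettmann [10] bounds the least mean digit. Baker [11] constructs expansions of every interior point with extreme digit frequencies, in a range of bases that is sharp to first order as $\beta\to1$. Absolute continuity of self-similar measures [13], [14] gives optimally sparse expansions of *almost every* point in a typical base. The standard in [1], however, is *every* initial condition, and the difference matters: in base two, typical points need density $1/3$ and the worst need $1/2$.

Our main contribution is the exact worst-case rate for a scalar undisturbed plant with one-bit packets on a uniform clock. For all $\beta<1+\sqrt2$ outside a set of Hausdorff dimension zero, it equals the counting bound (Theorem 3). We know of no earlier result that attains this bound at every point. The equality fails on a dense set of algebraic bases (Theorem 2), and the constant $1+\sqrt2$ is sharp (Theorem 4).

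The proof uses a sensor that tosses a coin whenever it has no cheap continuation. An initial condition that stayed expensive would then have exponentially many expansions within a small family of words, which a theorem of Shmerkin [15] forbids. Random choice of digits goes back to Dajani and Kraaikamp [16]. Our use of [15] is inspired by Jordan and Rapaport [17], who derived from it a dimension formula for ergodic measures. The final sensor is deterministic.

*Notation.* Lebesgue measure is $m$, and $D=\{-1,0,1\}$. The weight $\operatorname{wt}(d)$ of a word $d\in D^n$ is its number of nonzero digits. The function
$$H(p)=-p\ln p-(1-p)\ln(1-p)+p\ln2$$
increases from $0$ to $\ln 3$ on $[0,2/3]$. For $1<\beta\le3$, let $p_0(\beta)$ be the solution of $H(p)=\ln\beta$ in this interval.

## II. Problem formulation

### A. System model

The plant is
$$\dot x=Ax+Bu,\qquad A>0,\quad B\ne0,\quad |x(0)|\le L .$$
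The sensor measures $x$ exactly. Each packet carries one bit and arrives after an unknown delay in $[0,\gamma]$, where $\gamma>0$. At most one packet is in flight. The estimate $\hat x$ and the input $u$ are deterministic causal functions of the received bits and their reception times.

Put $z=x-\hat x$ and $v(t)=v_0e^{-\sigma t}$, with $\sigma>0$ and $v_0\ge2L$, and write $a=A+\sigma$. A scheme is *admissible* if $|z(t)|/v(t)$ is bounded for every initial condition and delay realization. With $u=-K\hat x$ and $A-BK<-\sigma$, the state then also decays at rate $\sigma$.

### B. Triggering strategy and controller dynamics

Fix a clock period $\delta>\gamma$. At time $j\delta$, $j\ge1$, the sensor chooses $d_j\in D$. It stays silent if $d_j=0$ and sends the sign $d_j$ otherwise. The packet arrives before the next tick, so the controller knows its sending time $q=j\delta$.

The *additive decoder* starts from $\hat x(0)=0$ and follows $\dot{\hat x}=A\hat x+Bu$ between receptions. At a reception time $t_c$ it applies
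$$\hat x(t_c^+)=\hat x(t_c)+d_j\,v(q)\,e^{A(t_c-q)}. \tag{1}$$
This is the jump used for the sufficient condition in [1]. We drop the threshold rule of [1] and its requirement that each jump reduce the error. The sensor may choose the $d_j$ in any way.

Set
$$\beta=e^{a\delta},\qquad \lambda=1/\beta,\qquad \rho=1/(\beta-1),\qquad \xi=x(0)/v_0 .$$
Then $|\xi|\le1/2$. For a finite or infinite word $d$, let $\pi(d)=\sum_jd_j\lambda^j$. An infinite word is an *expansion* of $\xi$ if $\pi(d)=\xi$. The *residual* of a point $r$ after a word $d\in D^n$ is
$$T_d(r)=\beta^n\big(r-\pi(d)\big).$$
All residuals along an expansion lie in $[-\rho,\rho]$. Conversely, an infinite word whose residuals are bounded along a subsequence is an expansion.

**Lemma 1.** *With the additive decoder, $|z|/v$ is bounded if and only if $(d_j)$ is an expansion of $\xi$. In that case, for all delays,*
$$|z(t)|\le\frac{\beta}{\beta-1}\,e^{a\gamma}v(t).$$

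*Proof.* From (1) and $\dot z=Az$,
$$\frac{z(t)}{v(t)}=e^{at}\Big(\xi-\sum_{j\text{ received by }t}d_j\lambda^j\Big).$$
Boundedness forces $\xi=\pi(d)$. If $\xi=\pi(d)$, the bracket is at most $\sum_{j\delta\ge t-\gamma}\lambda^j\le e^{-a(t-\gamma)}/(1-\lambda)$ in absolute value. ∎

### C. Information transmission rate

Let $b_s(t)$ be the number of bits sent by time $t$, and let $R_s=\limsup_{t\to\infty}b_s(t)/t$. The *worst-case rate* of a scheme is the supremum of $R_s$ over initial conditions and delays. We write $R^*(\delta)$ for the infimum of the worst-case rate over admissible sensors for the additive decoder, with $R^*(\delta)=\infty$ if there are none.

## III. Necessary conditions on the transmission rate

### A. Arbitrary decoders

The first bound is a counting argument of the kind used in [7]. For $\theta\ge0$ put $Z=1+2e^{-\theta}$. Then
$$\#\{d\in D^n:\operatorname{wt}(d)\le pn\}\le e^{\theta pn}Z^n . \tag{2}$$
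For $0<p\le2/3$, the minimum of $\theta p+\ln Z$ over $\theta$ is $H(p)$.

**Theorem 1.** *(i) An admissible scheme that transmits only at multiples of $\delta$, with any decoder, has $\beta\le3$ and worst-case rate at least $p_0(\beta)/\delta$.*

*(ii) Any admissible scheme of Section II-A has $a\gamma\le\ln3$ and worst-case rate at least*
$$R_0(\gamma):=p_0(e^{a\gamma})/\gamma .$$

*Proof.* For (i), take zero delays. The record of the controller at time $n\delta$ is a word in $D^n$, and $z(n\delta)$ equals $e^{An\delta}x(0)$ plus a function of that word. For a given word and integer $\Gamma$, the initial conditions with $|z(n\delta)|\le\Gamma v(n\delta)$ therefore lie in an interval of length $2\Gamma v_0\lambda^n$.

If $\beta>3$, the total length of these intervals tends to zero, which contradicts admissibility. If $\beta\le 3$ and $p<p_0(\beta)$, the total length over words of weight at most $pn$ is summable in $n$, by (2). The Borel–Cantelli lemma and a union over $\Gamma$ give $R_s\ge p/\delta$ for almost every initial condition.

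For (ii), deliver at time $k\gamma$ any packet sent in $[(k-1)\gamma,k\gamma)$. There is at most one such packet, so the same argument applies with $\gamma$ in place of $\delta$. ∎

With an unrestricted decoder, the infimum of worst-case rates is $R_0(\gamma)$ whenever $a\gamma<\ln3$. As in [7], one labels the cells of a uniform quantizer by long words of low weight, and lets $\delta\downarrow\gamma$.

### B. Resonant clocks

Call $\beta$ *resonant* if it is a root of a nonzero polynomial with coefficients in $\{0,\pm1,\pm2\}$. At such a clock, different packet histories produce the same estimate.

**Theorem 2.** *Resonant numbers are dense in $(1,3)$. At each of them, $R^*(\delta)>p_0(\beta)/\delta$.*

*Proof.* For $\beta\in(1,3)$, the greedy expansion $1=\sum_je_j\beta^{-j}$ has digits in $\{0,1,2\}$. The positive roots of the truncated equations $1=\sum_{j\le n}e_jy^{-j}$ converge to $\beta$. This proves density.

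If $\beta$ is resonant, there are distinct words $u,u'$ of some length $M$ with $\pi(u)=\pi(u')$. Order words of equal length by weight and then lexicographically, and suppose that $u'$ precedes $u$. Among the words of length $n$ with a given value of $\pi$, the first has no aligned block equal to $u$, since that block could be replaced by $u'$. Hence the words of weight at most $pn$ take at most
$$e^{\theta pn}\big(Z^M-e^{-\theta\operatorname{wt}(u)}\big)^{\lfloor n/M\rfloor}Z^M$$
distinct values.

Choose $\theta$ with $\theta p_0+\ln Z=\ln\beta$. The count is then $O(\beta^ne^{(\theta(p-p_0)-c)n})$ for some $c>0$ independent of $p$. For some $p>p_0$, the $\rho\lambda^n$-neighborhoods of these values thus have summable measure. By Borel–Cantelli and Lemma 1, $R^*(\delta)\ge p/\delta$. ∎

**Remark 1.** At $\beta=2$ we have $\delta R^*=1/2$, whereas $p_0(2)\approx0.227$. For the upper bound, stay silent when the residual has modulus at most $1/3$, and send its sign otherwise. This gives the non-adjacent form [8], in which no two consecutive digits are nonzero. For the lower bound, take $\xi=2^{-k}/3$ with $k$ large. Its residuals eventually lie in $\{\pm1/3,\pm2/3\}$, and from then on every zero digit is followed by a nonzero one. •

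## IV. Sufficient condition on the transmission rate

### A. Results on self-similar measures

We use three published results.

**(F1)** [12, Thm. 1.8]. For all $\lambda\in(0,1)$ outside a set of Hausdorff dimension zero, there is $c>0$ such that
$$\Delta_n:=\min\{|\pi(d)-\pi(d')|:d\ne d'\in D^n\}\ge c^n$$
for infinitely many $n$.

**(F2)** [13, Thm. 1.2]; see also [14]. Fix $p\in(0,1)$, and let the $d_j$ be independent with probabilities $p/2,\,1-p,\,p/2$. For all $\lambda$ outside a set of Hausdorff dimension zero, the law of $\pi(d)$ is absolutely continuous whenever $H(p)>\ln\beta$.

**(F3)** [15, Thm. 6.2 and Lemma 1.7]. Let $\mu$ be the self-similar measure with equal weights for $N\ge2$ maps $y\mapsto\ell y+t_i$, where $0<\ell<1$ and $s=\ln N/\ln(1/\ell)\le1$. Suppose that for some $c>0$ and infinitely many $k$, the images of $0$ under distinct $k$-fold compositions are at least $c^k$ apart. Then for every $\varepsilon>0$ there is $C_\varepsilon$ such that $\mu(I)\le C_\varepsilon m(I)^{s-\varepsilon}$ for **every** interval $I$ of length at most one.

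Let $E$ be the set of $\beta$ that are exceptional in (F1), or in (F2) for some rational $p$. It has Hausdorff dimension zero.

**Lemma 2.** *Let $\beta\notin E$, and let $\mathcal W\subset D^M$ satisfy $2\le|\mathcal W|\le\beta^M$. For all large $J$ and every $y\in\mathbb R$, at most $2^J$ words $d\in\mathcal W^J$ satisfy $|\pi(d)-y|\le\rho\lambda^{MJ}$.*

*Proof.* Consider the maps $y\mapsto\lambda^My+\pi(u)$, $u\in\mathcal W$. Padding words with zeros shows that $\Delta_n$ is nonincreasing. Hence (F1) gives the separation required in (F3), along the values $k=\lfloor n/M\rfloor$.

Each word being counted contributes mass $|\mathcal W|^{-J}=\lambda^{sMJ}$ to the interval of radius $2\rho\lambda^{MJ}$ about $y$. By (F3), the number of such words is $O(\beta^{\varepsilon MJ})$, uniformly in $y$. Choose $\varepsilon$ with $\beta^{\varepsilon M}<2$. ∎

### B. A branching codebook

For the rest of this section, assume $\beta<1+\sqrt2$. This is equivalent to $\beta/(\beta+1)<\rho$, so we can fix $w$ with
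$$\max\Big\{\frac{\beta}{\beta+1},\,\lambda\rho\Big\}<w<\rho . \tag{3}$$
In particular $w>1/2$. Put $W=[-w,w]$. A word $d$ is *legal* at $r\in W$ if $T_d(r)\in W$. A *rounding step* chooses a digit nearest to $\beta r$.

**Lemma 3.** *There is $k_0$ such that the following hold for all $r\in W$ and $n\ge k_0$.*

*(i) Rounding steps keep the residual in $W$, and $n$ of them bring it into $[-1/2,1/2]$.*

*(ii) Either two distinct words of length $n$ bring $r$ into $[-1/2,1/2]$, or a word of length $n$ and weight at most $2k_0$ does so.*

*Proof.* Let $\Delta=1-(\beta-1)w>0$ and $k_0=\lceil w/\Delta\rceil+1$. A rounding step gives a residual $r'$ with $|r'|\le\max\{1/2,\,|r|-\Delta\}$. This proves (i).

For (ii), follow rounding steps for $n-k_0$ ticks. If two digits are legal at one of these ticks, complete both choices by rounding, and we are done. Suppose instead that exactly one digit is legal at each of them. By (3), the digit $0$ is legal at any residual of modulus less than $1-w$. By symmetry, consider a current residual $r\ge0$.

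- If the legal digit is $0$, then $1$ is illegal, so $r'=\beta r<1-w$. The digit $0$ is legal again at $r'$.
- Otherwise the legal digit is $1$, and $\beta r>w$, so $r'=\beta r-1>w-1$. Either $r'\le0$, and then $0$ is legal at $r'$, or $0<r'\le r-\Delta$.

The nonzero digits therefore form an initial run of length at most $k_0$. Appending $k_0$ rounding steps gives weight at most $2k_0$. ∎

The next lemma turns absolute continuity into a codebook. The almost-everywhere statement in its proof is a routine consequence of (F2). What matters later is that every point without a cheap word has a choice.

**Lemma 4.** *Let $\beta\notin E$ and $p>p_0(\beta)$. There is $C\ge1$ such that, for every $\kappa>0$, there are $n$ and sets $\mathcal A,\mathcal B\subset D^n$ with the following properties.*

*(i) $|\mathcal A|\le C\beta^n$ and $|\mathcal B|\le\kappa\beta^n$.*

*(ii) Every word of $\mathcal A$ has weight at most $pn$.*

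*(iii) Every $r\in W$ has a legal word in $\mathcal A$, or two distinct legal words in $\mathcal B$.*

*Proof.* We may assume $p<2/3$. Choose a rational $p'\in(p_0,p)$. Let $\mathcal K$ be the set of points having an expansion whose nonzero digits have density exactly $p'$. This set is analytic, hence measurable. By (F2) and the law of large numbers, $m(\mathcal K)>0$.

For $r\in W$ and any $k$, take a word $d$ of length $k$ that is legal at $r$. The set $\pi(d)+\lambda^k\mathcal K$ is contained in $\mathcal K$ and lies within $2\rho\lambda^k$ of $r$. So no point of $W$ is a density point of the complement of $\mathcal K$, and $m(W\setminus\mathcal K)=0$.

Let $V_n$ consist of the points of $W$ that some word of length $n$ and weight at most $pn$ brings into $[-1/2,1/2]$. We claim that each $r\in\mathcal K\cap W$ lies in $V_n$ for all large $n$. Put $\varepsilon=(p-p')/2$ and take an expansion of $r$ with density $p'$. For large $n$, there is $j\in[(1-\varepsilon)n,\,n-k_0]$ with $d_{j+1}=0$, and the first $j$ digits have weight at most $(p'+\varepsilon)n$. The residual after these $j$ digits has modulus at most $\lambda\rho<w$. Appending $n-j$ rounding steps proves the claim. It follows that $m(W\setminus V_n)\to0$.

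For large $n$, divide $W$ into equal cells whose length is between one half and the whole of $(w-\frac12)\lambda^n$. There are at most $C\beta^n$ cells, with $C$ depending only on $w$. A word that brings one point of a cell into $[-1/2,1/2]$ is legal on the entire cell.

For each cell that meets $V_n$, put one corresponding word of weight at most $pn$ in $\mathcal A$. The other cells number $o(\beta^n)$. Once $pn\ge2k_0$, Lemma 3(ii) supplies two distinct legal words for each of them. Put these words in $\mathcal B$, and take $n$ large. ∎

### C. From almost every initial condition to every one

Fix $p>p_0(\beta)$ and $\eta\in(0,1)$. Apply Lemma 4 with $\kappa$ so small that
$$2C\kappa^\eta<1. \tag{4}$$

Define a Markov chain of residuals on $W$, each step of which emits a block of $n$ digits. If the current residual has a legal word in $\mathcal A$, the chain emits a fixed such word. Otherwise it tosses a fair coin between two fixed legal words of $\mathcal B$, and we call the block *bad*. Different paths emit different digit sequences. A path with $N$ bad blocks has probability $2^{-N}$.

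Let $a_K$ be the supremum, over starting points in $W$, of the expected number of bad blocks among the first $K$. The Markov property makes $a_K$ subadditive, so
$$f:=\lim_{K\to\infty}a_K/K=\inf_Ka_K/K$$
exists.

**Lemma 5.** *If $\beta\notin E$, then $f\le2\eta$.*

*Proof.* Suppose $f>2\eta$. Choose $\varepsilon>0$ so small that $\tau:=6\varepsilon/\eta$ satisfies
$$\tau<1/2,\qquad 3^{n\tau}\le2^{\eta/8}.$$
Choose $K_1$ with $a_{K_1}\le(f+\varepsilon)K_1$. Let $K=K_1K_2$, where $K_2\ge\varepsilon^{-2}$ is large enough that $2^{\eta K/8}\ge4$.

Group the blocks into *chunks* of $K$ consecutive blocks. Let $Y_i$ be the fraction of bad blocks in chunk $i$, and call this chunk *exceptional* if $Y_i<\eta$. We find a starting point with many paths that have few exceptional chunks, and then show that there cannot be so many.

*Step 1: exceptional chunks are rare from a worst starting point.* The variable $Y_i$ is an average of $K_2$ variables in $[0,1]$, each with conditional mean at most $f+\varepsilon$ given the past. Subtracting the conditional means leaves orthogonal martingale differences. Therefore, from every starting point,
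$$\mathbb E(Y_i-f)^+\le\varepsilon+K_2^{-1/2}\le2\varepsilon .$$

Fix $J$. Since $a_{KJ}\ge fKJ$, some starting point $r$ satisfies $\frac1J\sum_{i\le J}\mathbb E Y_i\ge f-\varepsilon$. From this point,
$$\frac1J\sum_{i\le J}\mathbb E(f-Y_i)^+\le3\varepsilon .$$
An exceptional chunk has $f-Y_i>\eta$. By Markov's inequality, with probability at least $1/2$ there are at most $\tau J$ exceptional chunks among the first $J$.

*Step 2: there are many such paths.* Let $\mathcal P$ be the set of words of length $nKJ$ emitted from $r$ along paths with at most $\tau J$ exceptional chunks. Each such path has at least $\eta KJ/2$ bad blocks, so its probability is at most $2^{-\eta KJ/2}$. Hence
$$|\mathcal P|\ge2^{\eta KJ/2-1}. \tag{5}$$
Every $d\in\mathcal P$ is legal at $r$, so $|\pi(d)-r|\le\rho\lambda^{nKJ}$.

*Step 3: there are few such paths.* Let $\mathcal W\subset D^{nK}$ consist of the concatenations of $K$ words from $\mathcal A\cup\mathcal B$, at least $\eta K$ of which are taken from $\mathcal B$. Every non-exceptional chunk emits a word of $\mathcal W$. By Lemma 4(i) and (4),
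$$|\mathcal W|\le(2C\kappa^\eta\beta^n)^K<\beta^{nK}.$$
Also $|\mathcal W|\ge2$, because $f>0$ implies $|\mathcal B|\ge2$.

Classify the words of $\mathcal P$ by the positions and contents of their exceptional chunks. There are at most $2^J3^{nK\tau J}$ classes. Within one class, replace each exceptional chunk by a fixed word of $\mathcal W$. This map is injective and changes $\pi$ by the same amount for all words in the class. Its image consists of words of $\mathcal W^J$ whose values lie within $\rho\lambda^{nKJ}$ of a single point.

By Lemma 2, each class has at most $2^J$ words when $J$ is large. Consequently
$$|\mathcal P|\le4^J3^{nK\tau J}\le2^{\eta KJ/4},$$
which contradicts (5) for large $J$. ∎

We can now state the main result.

**Theorem 3.** *There is a set $E$ of Hausdorff dimension zero such that, for every $\beta\in(1,1+\sqrt2)\setminus E$,*
$$R^*(\delta)=p_0(\beta)/\delta .$$
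*Every larger rate is achieved, for all initial conditions and delays, by a deterministic sensor that reads its residual once every $M$ ticks and selects the next $M$ digits from a finite table. Here $M$ depends on $\beta$ and on the rate.*

*Proof.* The lower bound is Theorem 1(i).

For the upper bound, Lemma 5 gives $a_K\le3\eta K$ for all large $K$. So from every $r\in W$, some path has at most $3\eta K$ bad blocks among its first $K$. With $M=nK$, this path gives a legal word of length $M$ and weight at most $(p+3\eta)M$.

The sensor starts from $\xi\in W$, sends such a word, and repeats from the new residual. Each word is legal on an interval, so a finite table suffices. The resulting sequence is an expansion of $\xi$, and Lemma 1 gives admissibility. Its rate is at most $(p+3\eta)/\delta$. Let $p\downarrow p_0(\beta)$ and $\eta\downarrow0$. ∎

**Corollary 1.** *In the range $1<\beta<1+\sqrt2$, the function $R^*$ is continuous at every $\beta\notin E$ and discontinuous at every resonant $\beta$.*

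*Proof.* Let $\beta\notin E$, and append $k_0$ rounding steps to the words in the preceding proof. Every $r\in W$ is then brought into $[-1/2,1/2]$. Only finitely many words occur, so the same words return $r$ to $W$ in all bases sufficiently close to $\beta$. The extra weight $k_0$ is negligible for large $M$. This proves upper semicontinuity at $\beta$, and Theorem 1(i) gives lower semicontinuity.

Discontinuity at resonant points follows from Theorems 2 and 3, since the complement of $E$ is dense and $p_0$ is continuous. ∎

**Remark 2.** The set $E$ is not explicit, so Theorem 3 does not certify equality at any named clock period. However, the proof of Corollary 1 shows that, for each tolerance, the bound is met within that tolerance on an open dense subset of $(1,1+\sqrt2)$. We have no estimate of the table length $M$. •

## V. Phase transition behavior

The restriction $\beta<1+\sqrt2$ was used to guarantee that an expensive residual has a choice of digits. Beyond this value, some residuals have no useful choice. This is an instance of the classical phenomenon of unique expansions; see [11] and the references there.

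**Theorem 4.** *If $1+\sqrt2\le\beta\le3$, then $R^*(\delta)=1/\delta$. Some initial condition forces every admissible sensor for the additive decoder to transmit at all but finitely many ticks.*

*Proof.* For $\beta\le3$, rounding keeps the residual in $[-1/2,1/2]$. Thus $R^*(\delta)\le1/\delta$.

Let $r_*=1/(\beta+1)$. The assumption on $\beta$ gives $\rho\le\beta r_*=1-r_*$. Take $\xi=\lambda^kr_*$, with $k$ large enough that this is an allowed initial condition. Along an expansion the residual must stay in $[-\rho,\rho]$. Up to sign, this leaves only the following moves.

- From $\lambda^jr_*$ with $j\ge1$, the digit $0$ leads to $\lambda^{j-1}r_*$. The digit $1$ is possible only if it leads exactly to $-\rho$.
- From $r_*$, the digit $1$ leads to $-r_*$. The digit $0$ is possible only if it leads exactly to $\rho$.
- From $\rho$, the digit must be $1$, and the residual stays at $\rho$.

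Every expansion of $\xi$ therefore has at most $k+1$ zero digits. ∎

Optimizing the clock expresses the transition in terms of the delay.

**Corollary 2.** *The best worst-case rate of the additive decoder over uniform clocks is*
$$
\inf_{\delta>\gamma}R^*(\delta)=
\begin{cases}
R_0(\gamma), & (A+\sigma)\gamma<\ln(1+\sqrt2),\\[2pt]
(A+\sigma)/\ln3, & \ln(1+\sqrt2)\le(A+\sigma)\gamma<\ln3,\\[2pt]
\infty, & (A+\sigma)\gamma\ge\ln3 .
\end{cases}
$$
*In the first range, no admissible scheme of Section II-A does better. In the second, this rate is at least $\frac32R_0(\gamma)$.*

*Proof.* In the first range, let $\delta\downarrow\gamma$ through values with $\beta\notin E$, and use Theorems 3 and 1(ii). In the second, Theorem 4 shows that the best clock has $\beta=3$. In the third, every clock has $\beta>3$, so Theorem 1(i) applies.

Finally, $H$ is concave with $H(0)=0$, so $p/H(p)$ is increasing. With $p_0=p_0(e^{a\gamma})$, this gives $R_0(\gamma)=a\,p_0/H(p_0)\le\frac23\,a/\ln3$. ∎

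Since $p_0(1+\sqrt2)\approx0.343$, the rate jumps at the critical delay from about $0.39(A+\sigma)$ to about $0.91(A+\sigma)$ bits per unit time. The unrestricted optimum $R_0$ is continuous there, so the jump is due entirely to the decoder.

## VI. Conclusions

For an undisturbed scalar plant with one-bit packets and one packet in flight, the additive decoder of [1] loses no timing information when $\gamma<\ln(1+\sqrt2)/(A+\sigma)$, provided that the sensor and the clock are chosen well. This holds in the worst case over initial conditions and delays. Within this range, a dense set of resonant clocks is strictly suboptimal. At the critical delay, a single periodic error trajectory causes the rate to jump.

We have not shown that the resonant clocks are the only exceptions in Theorem 3. The recent dimension formula for all self-similar measures on the line [18], [19] describes typical points, and does not directly give the bound at every point that Lemma 2 needs. Effective bounds on the table length, disturbances, and coupled vector plants also remain open.
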